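# On the Error Floor of Randomly Partitioned Convex Finite Sums with Byzantine Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately a sum of $N=nM$ convex, Lipschitz and smooth functions can be minimized when its terms are dealt at random, without replication, to $n$ workers, an $\alpha$-fraction of which are Byzantine. In normalized units, with smoothness $\kappa\ge1$ and dimension at least a constant times $N^2$, every algorithm has worst-case expected error at least of order**

$$\frac{\alpha}{\sqrt M}+\alpha\min\Big\{(\alpha N)^{-1/4},\ \Big(\frac{\kappa}{\alpha N}\Big)^{1/3}\Big\}.$$

**This holds for any number of iterations, even if the Byzantine workers only alter their stored data once. For $\alpha$ bounded away from $1/2$ and an honest majority of at least two workers, a computationally inefficient scheme attains this error in every dimension, up to a logarithmic factor on the first term.**

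***Index Terms*—Byzantine workers, Finite-sum optimization, Data poisoning, Minimax lower bounds, Stochastic variance reduced gradient (SVRG)**

## I. Introduction

In data-parallel training, a dataset is shuffled and divided among workers, and a central node minimizes the average loss over the whole dataset. If some workers are compromised, their share of the data still belongs to the objective, but the central node can no longer see it. One would hope that shuffling makes this nearly harmless, since every share resembles every other.

Bulusu, Li and Varshney [1] consider this objective with $M$ sample functions per worker. They state that a robust variant of SVRG reaches error $\gamma$ in $\tilde O(1/\gamma+1/(n\gamma^2)+\alpha^2/\gamma^2)$ iterations. Their proof uses the identity $\mathbb E[\nabla f_i(x)]=\nabla f(x)$, which relates a worker's local objective to the global one, at the iterates. The identity is valid if all local objectives coincide. For shuffled data it holds at each fixed $x$, but the iterates depend on the shuffle, and Byzantine workers can steer them.

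We ask how small the error can be made with unlimited iterations. The natural guess is $\alpha/\sqrt M$, the Byzantine term of [1] after one pass over the data. This guess is wrong in high dimension, and we find the correct order.

Related Work: The term $\alpha/\sqrt M$ is known from population problems with independent samples [2]–[4]. Alistarh, Allen-Zhu and Li [2] attain population error $\tilde O(\alpha/\sqrt M+1/\sqrt N)$ in any dimension, using a fresh sample in each iteration. That guarantee does not control the loss on data that the attackers themselves hold. The guarantees for stored samples in [3], [5] grow with the dimension. Error floors and optimal complexities under heterogeneous data are given in [6]–[8], but their hard instances choose the local objectives adversarially, which a random partition rules out. Generalization gaps for particular robust methods are proved in [9]. Replicating the data removes the floor [10].

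Our construction uses penalties indexed by subsets of the data, as in the overfitting examples of [11], [12]. It also uses a correlation identity in the spirit of fingerprinting arguments [13]; related resampling adversaries appear in [14]. The upper bound draws on resilience [15], on self-balancing walks [16], and on the Bregman divergence argument of [17]. To our knowledge, the optimal error for a randomly partitioned convex finite sum was not previously known.

Contributions: Let $q=\alpha n\ge1$ be the number of Byzantine workers and $b=qM$ the number of sample functions they hold. For $K$-Lipschitz, $L$-smooth convex sample functions on a ball of radius $\mu$, put

$$\kappa=\frac{L\mu}{K}\ge1,\qquad \rho=\min\{b^{-1/4},(\kappa/b)^{1/3}\}. \tag{1}$$

Theorem III.3 shows that in dimension $d\ge CN^2$ every algorithm has worst-case expected error $\Omega(K\mu\alpha(M^{-1/2}+\rho))$. Theorem IV.3 gives an inefficient scheme with error $O(K\mu\alpha(M^{-1/2}\ln^{3/2}N+\rho))$, for $n\ge2q+2$ and $\alpha$ bounded away from $1/2$.

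The new term $\rho$ dominates whenever $M\ge q^2$. In high dimension and with $K=\mu=1$, a single Byzantine worker therefore costs order $1/(nM^{1/3})$ for $\kappa=1$, and order $1/(nM^{1/4})$ for large $\kappa$. Reaching error $\gamma$ requires

$$M=\Omega\Big(\frac{\alpha^2}{\gamma^2}+\min\Big\{\frac{\alpha^3}{n\gamma^4},\frac{\kappa\alpha^2}{n\gamma^3}\Big\}\Big)$$

sample functions per worker, however many iterations are run.

## II. System Model

There are $n$ workers and a central node. At most $q=\alpha n$ workers are Byzantine, where $1\le q<n/2$. The central node knows $q,K,L,\mu$.

Problem Formulation: A dataset consists of convex, $K$-Lipschitz, $L$-smooth functions $\phi_1,\dots,\phi_N$ on $\mathbb R^d$. A uniformly random bijection $\pi:[n]\times[M]\to[N]$ gives worker $i$ the functions $\phi_{ij}=\phi_{\pi(i,j)}$, whose average is $f_i$. The problem is

$$\min_{x\in X}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)=\frac1N\sum_{l=1}^N\phi_l(x)\Big\}, \tag{2}$$

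where $X$ is the ball of radius $\mu$ about the origin. The error of an output $\hat x\in X$ is $f(\hat x)-\min_Xf$. Rescaling, we assume $K=\mu=1$ and $L=\kappa$.

An algorithm may be randomized and may use any amount of communication and computation. In particular, it may ask the workers to upload their functions. We use two kinds of adversary.

- A *poisoning* adversary chooses the Byzantine set $\mathcal B$ independently of $\pi$. It knows the dataset and which functions $\mathcal B$ holds, and replaces these once by other functions of the same class. It sees no messages, and its workers then follow the protocol.
- An *omniscient* adversary sees the dataset and $\pi$, then chooses $\mathcal B$ and sends arbitrary messages.

The lower bound uses the first kind, and the upper bound holds against the second. Throughout, $c$ and $C$ denote positive absolute constants.

## III. The Swap Attack

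To be accurate, the output must respond to the sum of all the data. The Byzantine workers can therefore tilt it slightly in a direction of their choice. We arrange that each possible Byzantine share determines a direction in which only the functions of that share increase. The attackers hide this direction and tilt the output along it.

Constructing the dataset: Let $\mathcal N_d$ be the Gaussian law with mean zero and covariance $I/d$. For $g\sim\mathcal N_d$,

$$\mathbb E\big|\|g\|-1\big|\le\mathbb E\big|\|g\|^2-1\big|\le\sqrt{2/d}. \tag{3}$$

Set

$$s=\frac1{10\rho\sqrt b},\qquad a=\frac{\alpha\sqrt{1-s^2}}{s\sqrt{b(1-\alpha)}},\qquad \tau=3\sqrt{N/d},\qquad c_0=10^{-5}.$$

From (1),

$$\frac{b^{-1/4}}{10}\le s\le\frac1{10},\qquad \min\{s,\kappa s^2\}\ge\frac{\rho}{100},\qquad 9\alpha\rho\le a\le15\alpha\rho. \tag{4}$$

Draw $\theta,\xi_1,\dots,\xi_N$, and one vector $v_A$ for each $b$-element set $A\subset[N]$, independently from $\mathcal N_d$. A bar denotes an average over $[N]$. Define

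$$z_l=a\theta+\xi_l-\bar\xi,\qquad H_A=\{x:\langle v_A,x\rangle\le\tau\},\qquad \mathcal C_l=\bigcap_{A\ni l}H_A,$$

so that $\bar z=a\theta$.

Let $\Pi$ be the projection onto the ball of radius $8$. Let $\psi$ be the Huber function, equal to $\kappa y^2/2$ for $0\le y\le1/\kappa$ and to $y-1/(2\kappa)$ afterwards. It satisfies $\psi(y)\ge\frac12\min\{y,\kappa y^2\}$. The sample functions are

$$\phi_l(x)=-c_0\langle\Pi z_l,x\rangle+\tfrac12\psi(\operatorname{dist}(x,\mathcal C_l)). \tag{5}$$

The function $\psi(\operatorname{dist}(\cdot,\mathcal C_l))$ is a Moreau envelope of the distance to a closed convex set. Hence $\phi_l$ is convex, $1$-Lipschitz and $\kappa$-smooth.

Choosing the attack: For each $A$, define the linear map

$$u_A(z)=\frac sa\,\bar z+\sqrt{\frac{1-s^2}{b(1-\alpha)}}\ \sum_{l\in A}(z_l-\bar z). \tag{6}$$

Let $\mathcal B$ be a uniformly random set of $q$ workers. From now on, $A$ denotes the set of indices that they hold. They replace $(z,v)$ in (5) by $(z',v')$, where

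$$z_l'=z_l+\frac{as}{\alpha}\big(v_A-u_A(z)\big)\quad(l\in A),\qquad v_A'=u_A(z),$$

and all other vectors are unchanged. For $l\notin A$, the function $\phi_l$ involves neither $v_A$ nor a modified $z_l$. The honest functions are therefore unaffected.

**Lemma III.1.** *Under this attack, the output of every algorithm satisfies*

$$\mathbb E\langle v_A,\hat x\rangle\ge s\big(\mathbb E\langle\theta,\hat x\rangle-\sqrt2\,s\big).$$

*Proof.* Fix $\pi$ and $\mathcal B$, and write $u=u_A(z)$. The sum in (6) is independent of $\theta$ and has covariance $b(1-\alpha)I/d$. Thus $u\sim\mathcal N_d$. By the choice of $a$, the covariance of $z_l$ and $u$ is $I/d$ times

$$as+\sqrt{\frac{1-s^2}{b(1-\alpha)}}\,\big(\mathbf 1_{l\in A}-\alpha\big)=\frac{as}{\alpha}\mathbf 1_{l\in A}.$$

Hence $z_l=z_l^\perp+\frac{as}{\alpha}\mathbf 1_{l\in A}\,u$, where the family $z^\perp$ is independent of $u$. The attack exchanges $u$ and $v_A$. These two vectors have the same law, and they are independent of each other, of $z^\perp$, and of the remaining penalty vectors. So $(z',v')$ has the law of $(z,v)$, and $u_A(z')=v_A$.

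This law does not depend on $(\pi,\mathcal B)$, so $(z',v')$ is independent of $(\pi,\mathcal B)$. The output is a function of $(z',v',\pi)$ and the coins of the algorithm. Given all of these, $\mathcal B$ is still uniform, and each index belongs to $A$ with probability $\alpha$. The sum in (6), evaluated at $z'$, then has conditional mean zero. Therefore

$$\mathbb E\langle v_A,\hat x\rangle=\mathbb E\langle u_A(z'),\hat x\rangle=s\,\mathbb E\langle\overline{z'}/a,\hat x\rangle .$$

Finally, $\overline{z'}/a=\theta+s(v_A-u)$ and $\mathbb E\|v_A-u\|\le\sqrt2$. □

The next lemma supplies the term $\alpha/\sqrt M$. We adapt the mixture argument of [18], because the target in (2) is an exact average and $\alpha/\sqrt M$ can be far below $1/\sqrt N$.

**Lemma III.2.** *If $q\ge60^3$, then for every algorithm there are a dataset of linear functions and a poisoning adversary that force expected error at least $\alpha/(300\sqrt M)$.*

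*Proof.* We use one coordinate. Put $\delta=\alpha/30$ and $\beta=\delta/\sqrt M$. Draw a uniform sign $\sigma$, independent signs $y_{ij}$ of mean $\sigma\beta$, and an independent $\nu$ uniform on $[-\beta/2,\beta/2]$. Set

$$\phi_{ij}(x)=\tfrac14(y_{ij}-\bar y+\sigma\beta+\nu)\,x .$$

Given $\sigma$, $\nu$ and the multiset of signs, the arrangement is uniform, as required. The error is at least $\beta(1+\sigma\hat x)/8$.

Let $P_\pm$ be the two laws of one worker's signs, and $p_\pm$ their densities relative to the uniform law. Then $\|p_\pm-1\|_2^2=(1+\beta^2)^M-1\le2\delta^2$. So $\|p_+-p_-\|_2\le3\delta$, and the total variation distance $\Delta$ between $P_+$ and $P_-$ is at most $1.5\delta$.

Mark each worker independently with probability $\Delta/(1+\Delta)$. A marked worker redraws its signs from $(P_{-\sigma}-P_\sigma)_+/\Delta$ and keeps the offset $\sigma\beta+\nu-\bar y$. Each worker's resulting signs $y'$ have law $\max\{P_+,P_-\}/(1+\Delta)$. This law is symmetric and does not depend on $\sigma$. If more than $q$ workers are marked, the adversary does nothing. By Markov's inequality this has probability at most $1/20$.

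Consider the experiment without this cap. The stored functions are determined by $y'$ and $\nu+Z$, where $Z=\overline{y'}-\bar y+\sigma\beta$ has mean zero given $\sigma$. Let $Y$ and $Y'$ be one worker's sums before and after the change. Under the uniform law, $\mathbb EY^4\le3M^2$. By Cauchy–Schwarz,

$$\mathbb E(Y'-Y)^2\le2\cdot\sqrt3M\cdot3\delta+2\cdot1.5\delta\cdot2M\le18\delta M .$$

Workers are independent given $\sigma$, so $\mathbb EZ^2\le18\delta/N=540\beta^2/q$. The total variation distance between $(y',\nu+Z)$ and $(y',\nu)$ is thus at most $\mathbb E|Z|/\beta\le1/20$.

For either $\sigma$, the stored data are therefore within $1/10$ in total variation of one common law. Hence $\mathbb E[\sigma\hat x]\ge-1/5$, and the expected error is at least $\beta/10$. Averaging gives a fixed dataset. □

**Theorem III.3.** *Let $1\le q<n/2$, $\kappa\ge1$ and $d\ge CN^2$. For every algorithm there are a dataset and a poisoning adversary such that*

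$$\mathbb E\big[f(\hat x)-\min_Xf\big]\ge c\,K\mu\,\alpha\big(M^{-1/2}+\rho\big). \tag{7}$$

*Proof.* It suffices to prove the bound $c\alpha\rho$. Indeed, Lemma III.2 gives the other term when $q\ge60^3$, and otherwise $\rho\ge b^{-1/3}\ge M^{-1/2}/60$.

Use the dataset (5). Each $z_l$ is distributed as an $\mathcal N_d$ vector times a number at most $\sqrt{a^2+1}\le8$. By (3), the vector $e=\frac1N\sum_l(\Pi z_l-z_l)$ satisfies $\mathbb E\|e\|\le12/\sqrt d$. Since $\mathcal C_l\subset H_A$ for all $l\in A$,

$$f(\hat x)\ge-c_0\langle a\theta+e,\hat x\rangle+\frac\alpha2\,\psi(\operatorname{dist}(\hat x,H_A)).$$

Given $\theta$, the point $\theta/\|\theta\|$ lies in all the half-spaces except with probability at most $2^Ne^{-d\tau^2/2}\le0.03$. Use this point as a comparator when it lies in all of them, and use the origin otherwise. For large $C$, (3) gives

$$\mathbb E\min_Xf\le-0.95\,c_0a+12c_0/\sqrt d .$$

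Since $a\ge9/N$, we also have $24/\sqrt d\le0.05a$. Jensen's inequality now yields

$$\mathbb E\big[f(\hat x)-\min_Xf\big]\ge c_0a\big(0.9-\mathbb E\langle\theta,\hat x\rangle\big)+\frac\alpha2\,\psi\big(\mathbb E\operatorname{dist}(\hat x,H_A)\big). \tag{8}$$

If $\mathbb E\langle\theta,\hat x\rangle\le1/2$, the right side is at least $0.4c_0a$.

Otherwise, Lemma III.1 gives $\mathbb E\langle v_A,\hat x\rangle\ge s/3$. As $0\in H_A$, we have $\operatorname{dist}(\hat x,H_A)\le1$, and so

$$\langle v_A,\hat x\rangle-\tau\le\|v_A\|\operatorname{dist}(\hat x,H_A)\le\operatorname{dist}(\hat x,H_A)+\big|\|v_A\|-1\big| .$$

By (3) and (4), $\mathbb E\operatorname{dist}(\hat x,H_A)\ge s/3-\tau-\sqrt{2/d}\ge s/4$ for large $C$. The last term of (8) is then at least

$$\frac{\alpha}{64}\min\{s,\kappa s^2\}\ge\frac{\alpha\rho}{6400}\ge c_0a .$$

The first term of (8) is at least $-0.1c_0a$, because $\mathbb E\|\theta\|\le1$.

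In both cases the expected error is at least $0.4c_0a\ge c\alpha\rho$. Averaging over $(z,v)$ gives a fixed dataset and attack. □

The bound also holds, up to constants, in the unconstrained setting of [1]. In both constructions, $f$ is a linear function $\langle g,x\rangle$ with $\|g\|<1$, plus terms that are nondecreasing along rays from the origin. Add $\psi((\|x\|-1)_+)$ to every sample function, which at most doubles $K$ and $L$. The new objective has a global minimizer of norm at most $2$. Its value at any point is at least the value of $f$ at the projection of that point onto $X$, minus $\|g\|^2/2$. This correction is negligible, since $\mathbb E\|g\|^2\le9c_0^2a$ for (5) and $\|g\|^2\le\beta^2\le\beta/60$ in Lemma III.2.

The SVRG messages on these instances deviate from $\nabla f$ by $O(K)$, as [1] assumes. The convergence guarantee stated there therefore needs a further hypothesis, such as equal local objectives. A random partition is not enough.

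## IV. Byzantine Reweighting

The attack works because the output depends on a direction supplied by a few workers. Our scheme accepts a point only if, after any small group of workers is removed, a slight reweighting of the others reproduces it.

Assume $n\ge2q+2$, and set

$$h=\min\Big\{q,\Big\lfloor\frac{n-2q}2\Big\rfloor\Big\},\qquad m=2q+h,\qquad k=\Big\lceil\frac2{1-2\alpha}\Big\rceil .$$

These satisfy $m\le3q$, $m/h\le2k$ and $n-m\ge\max\{h,n/k\}$. Also set

$$t=(3q+1)\ln N,\quad R=16k^2(\sqrt b+t),\quad U=21k\sqrt{bt},\quad \Lambda=b\,(M^{-1/2}+\rho).$$

Repairing a set $W$: For each set $W$ of $m$ workers, fix an assignment of its members to workers outside $W$, with at most $k-1$ assigned to each. Put $k_i=0$ for $i\in W$. For $i\notin W$, let $k_i$ be one plus the number of workers assigned to $i$.

A *repair* of $W$ is an array of weights $w_{ij}=k_i+u_{ij}$. Here $u_{ij}\in\{-1,0,1\}$ vanishes unless $k_i\ge2$, and at most $U$ of the $u_{ij}$ are nonzero. Thus $w$ is zero on $W$ and at least one elsewhere.

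For nonnegative weights $w$ and $\delta\in\mathbb R^d$, define

$$x_w(\delta)=\arg\min_{x\in X}\Big\{\sum_{i,j}w_{ij}\phi_{ij}(x)+\frac\Lambda2\|x\|^2-\langle\delta,x\rangle\Big\}. \tag{9}$$

Strong convexity gives $\|x_w(\delta)-x_w(0)\|\le\|\delta\|/\Lambda$. Let $\tilde x_w(\delta)$ be the same point computed from the uploaded functions. The two agree whenever $w$ vanishes on $\mathcal B$.

**Algorithm 1** Byzantine Reweighting

1. Collect all sample functions. Replace any upload outside the function class by zero.
2. Call $x$ *accepted* if, for every set $S$ of $q+h$ workers, there are an $m$-element set $W\supseteq S$, a repair $w$ of $W$, and a vector $\delta$ with $\|\delta\|\le R$, such that $x=\tilde x_w(\delta)$.
3. Output an accepted point, or the origin if there is none.

Let $x^\circ$ be the point (9) with all weights equal to one and $\delta=0$. It depends on the dataset but not on $\pi$.

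**Lemma IV.1.** *With probability at least $1-1/N$, the point $x^\circ$ is accepted, whatever the adversary does.*

*Proof.* Fix $W$ and let $g_{ij}=\nabla\phi_{ij}(x^\circ)$. We show that, except with probability $e^{-t}$, some repair of $W$ satisfies

$$\Big\|\sum_{i,j}(w_{ij}-1)g_{ij}\Big\|\le R. \tag{10}$$

Taking $\delta$ to be this sum, the objectives defining $x_w(\delta)$ and $x^\circ$ have the same gradient at $x^\circ$. Hence $x_w(\delta)=x^\circ$. A union bound over at most $N^{3q}$ sets $W$ then proves the lemma, since we may choose $W\supseteq S\cup\mathcal B$.

Call a worker with $k_i\ge2$ a *captain*. A *cell* consists of the $j$th positions of a captain and of the workers assigned to it, for one $j\in[M]$. There are at most $3b$ cells. Condition on the set of functions in each cell and on all positions outside the cells.

In cell $p$, let $k_p\le k$ be the size, $G_p$ the sum of the gradients, and $g_p$ the captain's gradient. The $g_p$ are independent, with means $G_p/k_p$. Put $\eta=\min\{t/(3b),\,1/(16k^2t)\}$ and $r_0=0$, and define

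$$u_p=\eta\langle r_{p-1},g_p\rangle,\qquad r_p=r_{p-1}+G_p-(k_p+u_p)g_p .$$

Stop the process if $\eta\|r_p\|>1$. Up to that time, $|u_p|\le1$ and $\|r_p-r_{p-1}\|\le2k$.

Write $\mathbb E_p$ for expectation given the earlier cells, and let $Y_p=2k_p(\mathbb E_pu_p-u_p)-u_p^2$. Expanding the square gives

$$\eta\|r_p\|^2-\eta\|r_{p-1}\|^2+u_p^2\le Y_p+4\eta k^2 .$$

We have $\mathbb E_pY_p=-\mathbb E_pu_p^2$, $\ \mathbb E_pY_p^2\le9k^2\,\mathbb E_pu_p^2$ and $|Y_p|\le9k^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $\mathbb E_pe^{Y_p/(9k^2)}\le1$.

By the maximal inequality for nonnegative supermartingales, all partial sums of the $Y_p$ are at most $9k^2t$, except with probability $e^{-t}$. Outside this event, at every step,

$$\eta\|r_p\|^2+\sum_{p'\le p}u_{p'}^2\le9k^2t+12\eta k^2b\le16k^2t .$$

In particular $\eta^2\|r_p\|^2\le1$, so the process never stops early. At the end,

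$$\|r_p\|\le7k\sqrt b+16k^2t,\qquad\sum_p|u_p|\le7k\sqrt{bt}.$$

Round each $u_p$ independently to $0$ or $\operatorname{sign}(u_p)$, preserving its mean. By Markov's inequality, some rounding has at most $U$ nonzero entries and changes $\sum_pu_pg_p$ by at most $6\sqrt b$ in norm. These rounded values define a repair satisfying (10). □

Next we introduce two error terms. Let $x^*$ minimize $f$ on $X$, and put

$$\ell(x)=\langle\nabla f(x^*),x-x^*\rangle,\qquad e_{ij}=\nabla\phi_{ij}(x^*)-\nabla f(x^*),$$

$$D_{ij}(x)=\phi_{ij}(x)-\phi_{ij}(x^*)-\langle\nabla\phi_{ij}(x^*),x-x^*\rangle .$$

On $X$ we have $\ell\ge0$ and $0\le D_{ij}\le4$. Also $\sum_{i,j}e_{ij}=0$. For a set $J$ of workers, write $D_J=\sum_{i\in J}\sum_jD_{ij}$. Define

$$\epsilon_1=\max_i\Big\|\sum_je_{ij}\Big\|,\qquad \epsilon_2=\max_{W,w,J}\Big(\frac h{2m}D_W(x_w(0))-D_J(x_w(0))\Big)_+ .$$

The second maximum is over $m$-element sets $W$, repairs $w$ of $W$, and $h$-element sets $J\subset W$.

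**Lemma IV.2.** *We have $\mathbb E\epsilon_1\le3\sqrt{M\ln N}$ and $\mathbb E\epsilon_2\le C(q+U)\ln N$.*

*Proof.* We use Hoeffding's comparison theorem [19, Theorem 4], which also holds for vectors [20]. It states that the expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.

With replacement, $\|\sum_je_{ij}\|$ has mean at most $\sqrt M$, and changing one draw changes it by at most $2$. The bounded differences inequality and the comparison give $\mathbb Ee^{y\|\sum_je_{ij}\|}\le e^{y\sqrt M+y^2M/2}$ for $y>0$. Hence $\mathbb E\epsilon_1\le\sqrt M(1+\sqrt{2\ln n})$.

For $\epsilon_2$, fix $(W,w,J)$ and condition on all positions outside $W$. This fixes $x_w(0)$. The functions held by $J$ form a uniform sample of $hM$ of the $mM$ functions held by $W$. Using $e^{-y}\le1-y/2$ on $[0,1]$ and the comparison,

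$$\mathbb E\exp\Big(\frac14\Big[\frac h{2m}D_W(x_w(0))-D_J(x_w(0))\Big]\Big)\le1 .$$

There are at most $n^{4q}(2N+1)^U$ triples. Summing over them and applying Jensen's inequality proves the claim. □

**Theorem IV.3.** *Let $q\ge1$, $n\ge2q+2$ and $\kappa\ge1$. In every dimension, for every dataset and every omniscient adversary, Algorithm 1 satisfies*

$$\mathbb E\big[f(\hat x)-\min_Xf\big]\le C_\alpha K\mu\,\alpha\Big(\frac{\ln^{3/2}N}{\sqrt M}+\rho\Big), \tag{11}$$

*where $C_\alpha$ is at most a fixed polynomial in $1/(1-2\alpha)$.*

*Proof.* The error is always at most $2$. By Lemma IV.1, the event that no point is accepted contributes at most $2/N\le2\alpha/M$. So assume that $\hat x$ is accepted, and enlarge $\mathcal B$ to exactly $q$ workers if necessary. Note that

$$N\big(f(\hat x)-f(x^*)\big)=N\ell(\hat x)+D_{[n]}(\hat x). \tag{12}$$

First we bound the loss on functions of positive weight. Suppose $\hat x=x_w(\delta)$ for a repair $w$ and $\|\delta\|\le R$. Comparing $\hat x$ with $x^*$ in (9) gives

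$$\sum_{i,j}w_{ij}\big(\ell(\hat x)+D_{ij}(\hat x)\big)\le\frac\Lambda2+2R+2\Big\|\sum_{i,j}(w_{ij}-1)e_{ij}\Big\|\le E, \tag{13}$$

where $E=\Lambda/2+2R+4U+12q\epsilon_1$. The last step uses $\sum_i|k_i-1|=2m\le6q$ and $\|e_{ij}\|\le2$.

We now apply the acceptance condition twice. Apply it first to any $S\supseteq\mathcal B$, obtaining a set $W'$. Choose a set $J$ of $h$ workers outside $W'$. By (13), $D_J(\hat x)\le E$.

Apply it next to $S=\mathcal B\cup J$, obtaining $W$, $w$ and $\delta$. By (13) and $n-m\ge n/k$,

$$N\ell(\hat x)\le kE,\qquad D_{[n]\setminus W}(\hat x)\le E .$$

It remains to bound $D_W(\hat x)$, which includes the hidden functions. Let $y=x_w(0)$ and $r=R/\Lambda$, so that $\|\hat x-y\|\le r$. Each $D_{ij}$ is nonnegative, $2$-Lipschitz and $\kappa$-smooth on $\mathbb R^d$, which implies $\|\nabla D_{ij}\|^2\le2\kappa D_{ij}$. Consequently, with $\omega=\min\{2r,\kappa r^2\}$,

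$$D_{ij}(\hat x)\le2D_{ij}(y)+\omega,\qquad D_{ij}(y)\le2D_{ij}(\hat x)+\omega .$$

By the definition of $\epsilon_2$ and $m/h\le2k$,

$$D_W(y)\le4k\big(\epsilon_2+D_J(y)\big)\le4k(\epsilon_2+2E+b\omega).$$

Also $D_W(\hat x)\le2D_W(y)+3b\omega$. Substituting these bounds in (12) yields

$$N\big(f(\hat x)-f(x^*)\big)\le Ck\,(E+\epsilon_2+b\omega). \tag{14}$$

Lemma IV.2 and the parameter choices give

$$\mathbb E[E+\epsilon_2]\le Ck^2\,b\,\big(\rho+M^{-1/2}\ln^{3/2}N\big).$$

Finally, $r\le Ck^2\max\{r_1,\,M^{-1/2}\ln N\}$, where $r_1=1/(\rho\sqrt b)$. By (1), $\min\{r_1,\kappa r_1^2\}\le\rho$. Hence $\omega\le Ck^4(\rho+M^{-1/2}\ln N)$. Dividing (14) by $N$ and using $b/N=\alpha$ gives (11). □

## V. Conclusion

For a randomly partitioned convex finite sum in high dimension, with $\alpha$ bounded away from $1/2$ and $n\ge2q+2$, the optimal expected error is $K\mu\alpha(M^{-1/2}+\rho)$, up to a logarithmic factor on the first term. The second term is determined up to constants. It arises because Byzantine workers can steer the output toward points that are bad only for the data they conceal, and neither variance reduction nor further iterations remove it.

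Algorithm 1 establishes what is possible in principle, but it receives whole sample functions and searches over exponentially many sets. An efficient gradient method with the same error, the exact logarithmic factor, and the optimal error in lower dimensions remain open.
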